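# Limits of Semidefinite Reformulations of Data-Driven Min-Max MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven min-max model predictive control (MPC) bounds the worst-case cost over all systems consistent with noisy data. The bound comes from a semidefinite program (SDP) in which the measured state enters affinely. We show that, under a Euclidean bound on each noise sample, no SDP of this kind is exact for all data if its size is bounded in terms of the system dimensions and the data length. If its size is polynomial, it cannot even guarantee a constant factor. Both results hold for any feedback class, Lyapunov function class and preprocessing of the data, and neither needs a complexity assumption. We also show that the underlying Lyapunov inequality has a lossless linear matrix inequality (LMI) description of similarly bounded size if and only if the state is scalar. An explicit example with five states admits no lossless LMI of any size.

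## I. Introduction

Min-max MPC chooses the input that performs best against the worst system in an uncertainty set. A standard implementation computes a linear gain and a quadratic cost bound from an SDP at every time step [2]. Xie, Berberich and Allgöwer [1] apply this idea to the set of systems consistent with one trajectory whose noise samples are bounded in norm. Their SDP has one multiplier per sample, as in [3], [4].

The resulting bound is conservative. Remark 2 of [1] attributes this to the linear feedback and the quadratic bound and proposes to generalize both, while Remark 3 discusses other multipliers. The extended version [5] keeps the SDP form and repeats the question. This leaves open how much conservatism can be removed while the online problem remains an SDP.

Lossless LMIs are known when the whole noise sequence satisfies one quadratic matrix inequality [6] or one Frobenius-type bound [7]. For sample-wise Euclidean bounds, [7] reports that no tractable necessary and sufficient condition is available. Robust problems over intersections of ellipsoids can be NP-hard [8], but hardness does not exclude large exact LMIs, such as the vertex LMIs for a polytope. Obstructions such as holes in the set of robust gains are studied in [9], whereas the sets used below are convex.

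Our arguments rest on two other lines of work. Scheiderer [10] and Bodirsky, Kummer and Thom [11] found convex sets without any LMI description. Lee, Raghavendra and Steurer [12] proved lower bounds on the size of SDPs. We show that such obstructions can be encoded in a single noisy trajectory. For SDPs that are affine in the state, we obtain the first two results below. The third concerns the LMI itself.

1. For one plant with 42 states and one data length, every SDP size is insufficient for exactness on an open set of data. This set depends on the size.
2. No SDP of polynomial size gives, for all data, a valid bound within a constant factor of the best quadratic bound.
3. A lossless LMI for the robust Lyapunov inequality, of size bounded in terms of the dimensions and the data length, exists for one state and for no larger state dimension.

To our knowledge, these are the first results that exclude all such reformulations for this noise model.

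Section II defines the class of SDPs and collects tools. Section III proves the three results, Section IV gives the explicit example, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the standard basis vectors, and $[\nu]=\{1,\dots,\nu\}$. A matrix that is part of a state vector is identified with its stacked columns.

### A. System representation

The data $U_-=[u_0\ \cdots\ u_{T-1}]$ and $X=[x_0\ \cdots\ x_T]$ come from
$$x_{t+1}=A_sx_t+B_su_t+\omega_t,\qquad \|\omega_t\|\le 1,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The set of consistent systems is
$$\mathcal C=\{(A,B):\|x_{i+1}-Ax_i-Bu_i\|\le1,\ i=0,\dots,T-1\}.$$
We only consider data for which $\mathcal C$ is bounded. As in [1], there is no noise online. The stage cost is $\|x\|^2+\|u\|^2$.

### B. Problem setup

Let $\underline J(x)$ be the infimum, over all deterministic causal controllers, of the worst infinite-horizon cost from $x$ over $\mathcal C$. Nonlinear and adaptive controllers are included. Every valid cost guarantee is therefore at least $\underline J$.

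The scheme in [1] searches for $P\succ0$ and $F$ with
$$(A+BF)^\top P(A+BF)-P+I+F^\top F\prec0\quad\forall (A,B)\in\mathcal C. \tag{1}$$
Let $J_{\rm q}(x)$ be the infimum of $x^\top Px$ subject to (1), and let $\bar J(x)$ be the same infimum with $F=0$. Then $J_{\rm q}$ lies between $\underline J$ and $\bar J$. So does the optimal value of the min-max problem over input sequences in [1].

We omit constraints. An input constraint as in [1] can only increase $\underline J$ and leaves $\bar J$ unchanged, so Theorems 1 and 2 also hold with it.

**Definition 1.** A set $K$ has an *LMI of size $N$* if
$$K=\{p:\exists y,\ \mathcal L(p,y)\succeq0\},$$
where $\mathcal L$ is affine with values in the symmetric $N\times N$ matrices. Linear equations may be added, and some diagonal blocks may be required to be positive definite. A set with an LMI of some size is a *spectrahedral shadow*, or shadow for short.

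An *SDP of size $N$* is a function $\gamma^\star(x)=\inf\{\gamma:(x,\gamma)\in\mathcal K\}$, where $\mathcal K$ has an LMI of size $N$. It is *$\kappa$-accurate* if
$$\underline J(x)\le\gamma^\star(x)\le\kappa\bar J(x)\quad\text{for all }x.$$

The coefficients of $\mathcal L$ may depend on the data in any way. The unconstrained SDP of [1] has size $5n+2m+T+1$. An SDP that computes $\underline J$, $J_{\rm q}$ or the min-max value of [1] exactly is 1-accurate.

### C. Spectrahedral shadows

Shadows are preserved by affine images and preimages, finite intersections, closed conic hulls and conic duality [13]. We use two known examples.

- **(F1)** The copositive cone $\{S=S^\top\in\mathbb R^{5\times5}:v^\top Sv\ge0\ \forall v\ge0\}$ is not a shadow [11].
- **(F2)** Map $[-1,1]^2$ by all nonconstant monomials of degree at most 6. The convex hull of the image is not a shadow [10, Sec. 4]. By duality, neither is the cone of polynomials of degree at most 6 that are nonnegative on $[-1,1]^2$.

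We also use the usual formula for tangent cones. Let $g$ be continuous with $g(p)=1$, and let $K$ be convex with $\{g<1\}\subseteq K\subseteq\{g\le1\}$ near $p$. Suppose the directional derivative $g'(p;\cdot)$ is finite, convex and somewhere negative. Then
$$\overline{\operatorname{cone}}(K-p)=\{d:g'(p;d)\le0\}. \tag{2}$$
If $K$ is a shadow, so is this cone. Derivatives of maxima are computed by Danskin's theorem.

The next lemma is the factorization theorem of [14] in the form we need.

**Lemma 1.** Let $K\ne\emptyset$ have an LMI of size $N$. There are matrices $\Phi_p,\Psi_\varphi\succeq0$ of order $N+1$ such that $\varphi(p)=\operatorname{tr}(\Phi_p\Psi_\varphi)$ for all $p\in K$ and all affine $\varphi$ that are nonnegative on $K$.

*Proof.* Making strict blocks non-strict adds only limit points, so each $\varphi$ stays nonnegative. Restrict $\mathcal L$ to the affine hull of its feasible set and remove its common kernel. The LMI is then strictly feasible. Duality gives $\varphi(p)=\operatorname{tr}(\mathcal L(p,y)Y)+c$ on this hull, with $Y\succeq0$ and $c\ge0$. Take $\Psi_\varphi=\operatorname{diag}(Y,c)$ and $\Phi_p=\operatorname{diag}(\mathcal L(p,y),1)$ for a feasible $y$, padded with zeros. ∎

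LMIs of bounded size survive limits. For finite matrices, the corresponding fact and the rescaling behind it are known [15], [16].

**Lemma 2.** Let $K$ be a compact convex set that is not a shadow. For every $N$ there is $\lambda\in(0,1)$ such that no set $K'$ with $\lambda K\subseteq K'\subseteq K$ has an LMI of size $N$.

*Proof.* Suppose such sets exist for a sequence $\lambda_j\to1$. Let $\varphi$ range over the affine functions with $0\le\varphi\le1$ on $K$. Lemma 1 gives
$$\varphi(\lambda_jp)=\operatorname{tr}(\Phi^j_p\Psi^j_\varphi)\le1,\qquad p\in K.$$

Fix $j$. If either family has a common kernel, compress both to its orthogonal complement, and repeat until neither has one. Some average of the $\Psi^j_\varphi$ is then positive definite, so the $\Phi^j_p$ are bounded. Their closed convex hull contains a positive definite element of maximal determinant. Transform it to $I$ by a congruence, and apply the dual congruence to the $\Psi^j_\varphi$.

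First-order optimality of the determinant gives $\operatorname{tr}\Phi^j_p\le N+1$. Since $I$ lies in the hull, $\operatorname{tr}\Psi^j_\varphi\le1$. Pad all matrices with zeros to order $N+1$.

By Tychonoff's theorem, the families have a joint cluster point as $j\to\infty$. It satisfies $\varphi(p)=\operatorname{tr}(\Phi_p\Psi_\varphi)$. Since the inequalities $\varphi\ge0$ define $K$,
$$K=\{p:\exists\,\Phi\succeq0,\ \varphi(p)=\operatorname{tr}(\Phi\Psi_\varphi)\ \forall\varphi\}.$$
These equations define an affine subspace. Thus $K$ is a shadow, a contradiction. ∎

## III. Lower Bounds for Data-Driven Min-Max MPC

Section III-A shows which uncertainty sets one trajectory can approximate. Sections III-B and III-C treat exact and approximate SDPs. Section III-D treats lossless LMIs for (1).

### A. Construction of the data

Call a nonempty compact set $\mathcal M$ of matrices with $n$ rows *elementary* if it is defined by finitely many conditions $G\xi_j\in E_j$, where each $E_j\subset\mathbb R^n$ is a closed half-space or a closed ball of positive radius.

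Such conditions can force a parameter to repeat. Consider
$$G_w=[w_1I_r\ \cdots\ w_kI_r],\qquad G_w\operatorname{vec}(M)=Mw. \tag{3}$$
A matrix $[G_1\ \cdots\ G_k]$ has this form exactly when each $G_j$ has zero off-diagonal entries and $(e_1+e_i)^\top G_j(e_1-e_i)=0$ for all $i$. Each of these equations is a pair of half-space conditions.

A linear inequality in $w$ is also a half-space condition. An inequality $\|Cw-c\|\le1$ with $C\in\mathbb R^{r\times k}$ is a ball condition. Hence $\{G_w:w\in D\}$ is elementary whenever $D$ is nonempty, compact and defined by finitely many such inequalities. It remains so when embedded as a block in a larger zero matrix.

We repeatedly use the following observation.

**(P)** Let $K\neq\emptyset$ be compact and defined by finitely many convex quadratic inequalities, and let $\mathcal U$ be a neighborhood of $K$. If the coefficients change sufficiently little, and the new set is convex and meets $K$, then it lies in $\mathcal U$.

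Otherwise, by convexity, the new sets would contain points at a fixed small distance from $K$. A limit of these points would satisfy the original inequalities.

**Lemma 3.** Let $\mathcal M$ be elementary with $s$ conditions. Let either

- (a) $\mathcal C_0=\{0\}\times\mathcal M$, or
- (b) $\mathcal C_0=\mathcal M\times\{I\}$, where the matrices in $\mathcal M$ are square and annihilate a common unit vector $e$.

For every neighborhood $\mathcal U$ of $\mathcal C_0$, there is a nonempty open set of data of length $T=4n+2s$ on which $\mathcal C_0\subseteq\mathcal C\subseteq\mathcal U$.

*Proof.* We may take $\mathcal U$ open and bounded. Replace each half-space $\{y:a^\top y\le a_0\}$ by the ball
$$\{y:a^\top y+\theta(\|y\|^2-\rho^2)\le a_0\},$$
where $\rho>\|G\xi_j\|$ for all $G\in\mathcal M$ and all $j$. The new set $\mathcal M'$ contains $\mathcal M$. By (P), it is arbitrarily close to $\mathcal M$ for small $\theta>0$. After rescaling, its conditions read $\|G\xi_j-c_j\|\le1$.

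We concatenate segments that start and end at the origin, writing $x\xrightarrow{u}x^+$ for one sample.

In case (a), use for each $i\in[n]$ and $j\in[s]$
$$0\xrightarrow{0}e_i\xrightarrow{0}e_i\xrightarrow{0}-e_i\xrightarrow{0}0,\qquad 0\xrightarrow{\xi_j}c_j\xrightarrow{0}0.$$
The first segment gives $\|Ae_i\pm e_i\|\le1$, hence $Ae_i=0$. The second gives $\|B\xi_j-c_j\|\le1$. Thus $\mathcal C=\{0\}\times\mathcal M'$.

In case (b), use for each $i$, both signs, and each $j$
$$0\xrightarrow{\vartheta e_i}\vartheta e_i\pm e\xrightarrow{0}0,\qquad 0\xrightarrow{\xi_j}\xi_j\xrightarrow{-c_j}0.$$
The segments of the first kind force $B=I$. For small $\vartheta>0$, their return steps are consistent with every $A\in\mathcal M$. The segments of the second kind give $\|A\xi_j-c_j\|\le1$. Thus $\mathcal C_0\subseteq\mathcal C\subseteq\mathcal M'\times\{I\}$.

Finally, multiply all data by a factor slightly below one. All residuals on $\mathcal C_0$ then have norm below one, and this persists for nearby data. By (P), $\mathcal C\subseteq\mathcal U$ persists too. ∎

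Any element of $\mathcal C_0$ can serve as the true system. For Theorems 1 and 2, it is
$$x_{t+1}=u_t+\omega_t. \tag{4}$$

The last lemma of this subsection uses the fact that MPC chooses a new quadratic function for each state.

**Lemma 4.** Let $g$ be a seminorm on a Euclidean space, let $M^0$ be a point, and let $c>1$. There is a quadratic form $W\ge g^2$ with $W(M^0)=c\,g(M^0)^2$.

*Proof.* Decompose $M=\alpha M^0+M^\perp$ orthogonally, with $\alpha=0$ if $M^0=0$. Then
$$g(M)^2\le c\,\alpha^2g(M^0)^2+\tfrac{c}{c-1}g(M^\perp)^2.$$
Bound the last term by a multiple of the squared Euclidean norm of $M^\perp$. ∎

### B. Exact reformulations

**Theorem 1.** Let $n=m=42$. There is a data length $T$ with the following property. For every $N$, there are $\delta>0$ and a nonempty open set of data of length $T$, generated by (4), on which no SDP of size $N$ is $(1+\delta)$-accurate.

*Proof.* Part I constructs a function whose sublevel set is not a shadow. Part II shows that $\underline J$ and $\bar J$ approximate it. Part III applies Lemma 2.

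**Part I.** Define the symmetric set
$$D=\{w=(w_0,v)\in\mathbb R\times\mathbb R^5:\ |w_0|\le1,\ \|v\|\le1,\ |v_i-w_0|\le1\ \forall i\}.$$
For $M\in\mathbb R^{6\times6}$, let
$$J_0(M)=\|M\|_F^2+\max_{w\in D}\|Mw\|^2,\qquad K=\{M:J_0(M)\le1\}.$$
The maximum of $\|w\|^2$ on $D$ is 2. It is attained exactly on
$$D^*=\{\pm(1,v):v\ge0,\ \|v\|=1\}.$$
Hence $J_0(I/\sqrt8)=1$ and
$$J_0'(I/\sqrt8;M)=\tfrac{2}{\sqrt8}\Big(\operatorname{tr}M+\max_{w\in D^*}w^\top Mw\Big).$$
For symmetric $S\in\mathbb R^{5\times5}$, substitute $M=\operatorname{diag}(\tfrac12\operatorname{tr}S,-S)$. The bracket becomes
$$\max\{-v^\top Sv:v\ge0,\ \|v\|=1\}.$$
The copositive cone is therefore a linear preimage of the tangent cone (2). By (F1), $K$ is not a shadow.

**Part II.** Write the state as $x=(M,y)\in\mathbb R^{6\times6}\times\mathbb R^6$ and set
$$A_w(M,y)=(0,Mw),\qquad \mathcal C_0=\{(A_w,I):w\in D\}.$$
By (3), Lemma 3(b) applies with a fixed $T$. Since $0\in D$, the plant (4) belongs to $\mathcal C_0$.

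We claim that for every $\delta>0$ there is a neighborhood $\mathcal U$ of $\mathcal C_0$ such that $\mathcal C_0\subseteq\mathcal C\subseteq\mathcal U$ implies
$$J_0(M)\le\underline J(M,0)\le\bar J(M,0)\le(1+\delta)J_0(M)\quad\forall M. \tag{5}$$

The first input $u$ of a controller does not depend on $w$. One of the vectors $(0,\pm Mw)+u$ has norm at least $\|Mw\|$. As $D=-D$, the first two state costs give the lower bound.

For the upper bound, choose $c>1$ with $c^2<1+\delta$, and fix $M^0$ with $J_0(M^0)=1$. Take $W$ from Lemma 4 for $g(M)=\max_{w\in D}\|Mw\|$, and put $V(x)=c(\|x\|^2+W(M))$. Then
$$V(A_wx)=c\|Mw\|^2\le V(x)-c\|x\|^2.$$
Since $c>1$, this form satisfies (1) with $F=0$ on a neighborhood of $\mathcal C_0$. Moreover, $V(M,0)<(1+\delta)J_0(M)$ for $M$ near $M^0$. Finitely many such forms cover the compact set $\{J_0=1\}$. Intersecting their neighborhoods of $\mathcal C_0$ and using homogeneity proves (5).

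**Part III.** Take $\lambda$ from Lemma 2 for $K$ and size $N+1$. Choose $\delta>0$ with $\lambda(1+\delta)<1$. Lemma 3 gives an open set of data on which (5) holds.

Suppose that, for one of these data sets, an SDP of size $N$ is $(1+\delta)$-accurate. Then
$$K'=\{M:\exists\gamma\le1,\ ((M,0),\gamma)\in\mathcal K\}$$
has an LMI of size $N+1$. The lower bound in (5) gives $K'\subseteq K$. For $M\in\lambda K$, we have $\gamma^\star(M,0)\le\lambda^2(1+\delta)^2<1$, so $\lambda K\subseteq K'$. This contradicts Lemma 2. ∎

**Remark 1.** Theorem 1 excludes exact reformulations of size at most $N(n,m,T)$ for every function $N$, however fast it grows. Because the set of data is open, it has positive probability whenever the initial state, inputs and admissible noise have a positive joint density.

### C. Approximate reformulations of polynomial size

The gap $\delta$ in Theorem 1 may be small. For SDPs of polynomial size, the gap is unbounded. The proof uses three known results.

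- **(F3)** [12, Thm. 1.8] Let $d$ be even. Suppose $f:\{0,1\}^\mu\to[0,\infty)$ is not a sum of squares of polynomials of degree at most $d/2$. Suppose $f(\sigma_S)=\operatorname{tr}(\Phi_S\Psi_\sigma)$ for all $\mu$-subsets $S\subset[\nu]$ and all $\sigma\in\{0,1\}^\nu$, where $\nu\ge2\mu$ and $\Phi_S,\Psi_\sigma\succeq0$. Then these matrices have order at least $c_f(\nu/\log\nu)^{d/4}$, with $c_f>0$ depending only on $f$.
- **(F4)** [17], [18] For every even $d\ge4$, there is a system of parity equations, each in three distinct Boolean variables, with two properties. No assignment satisfies more than $2/3$ of the equations. There is also a linear functional $\tilde E$ on functions of degree at most $d$ such that $\tilde E1=1$, $\tilde Eg^2\ge0$ for $\deg g\le d/2$, and $\tilde E(\chi g)=\tilde Eg$ for $\deg g\le d-3$ and the indicator $\chi$ of any equation.
- **(F5)** [19] There is $\theta\in(0,1)$ with the following property. If a two-player game has value at most $8/9$ and answer sets of sizes 8 and 2, its $h$-fold parallel repetition has value at most $\theta^h$.

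**Theorem 2.** For all $\kappa\ge1$ and $b\ge1$, there are arbitrarily large $n=m$, a length $T\ge n+m$, and a nonempty open set of data generated by (4), on which every $\kappa$-accurate SDP has size greater than $T^b$.

*Proof.* Part I encodes a game in the state. Part II bounds the costs, and Part III extracts a factorization.

**Part I.** Choose $h$ with $9\kappa\theta^h<1/4$, and an even $d>32hb$. Take the equations from (F4), in $\mu$ variables. Let $\operatorname{sat}(\sigma)$ be the fraction satisfied by $\sigma$. We have $\tilde E(\operatorname{sat}^h)=1$ and $h\ge1$, so
$$f=\tfrac12-\operatorname{sat}^h$$
is not a sum of squares of polynomials of degree at most $d/2$.

Consider the following game. The first player receives a random equation and assigns its three variables. The second receives one of these variables at random and assigns it. They win if the equation holds and their answers agree.

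A deterministic strategy of the second player is an assignment, which violates at least a third of the equations. The value is thus at most $8/9$, and that of the $h$-fold repetition is at most $\theta^h$. Players who both follow $\sigma$ win the repeated game with probability $\operatorname{sat}(\sigma)^h$. Hence $\operatorname{sat}^h\le\theta^h$ and $f\ge0$.

Now let $\nu$ be large. Index a vector $w$ by questions $p\in[\nu]^{3h}$ and answers $\alpha\in\{0,1\}^{3h}$. Index vectors $a$ and $y$ by questions $q\in[\nu]^h$ and answers $\beta\in\{0,1\}^h$. Define
$$D=\Big\{w:\sum_\alpha|w_{p\alpha}|\le1\ \forall p\Big\},\qquad D'=\Big\{a:\sum_\beta|a_{q\beta}|\le1\ \forall q\Big\}.$$
The state is $x=(M,y,z)$, where $z$ is scalar and $M$ has rows $(q,\beta)$ and columns $(p,\alpha)$. For a gain $\Lambda>0$ fixed below, let
$$A_{w,a}(M,y,z)=(0,\ Mw,\ \Lambda a^\top y),\qquad \mathcal C_0=\{(A_{w,a},I):w\in D,\ a\in D'\}.$$

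Linear inequalities in $a$ are half-space conditions on the last row. Together with (3), this shows that Lemma 3(b) applies. For fixed $h$, we have $n=O(\nu^{4h})$ and $T=O(n^2)=O(\nu^{8h})$. The plant (4) lies in $\mathcal C_0$.

For each $\mu$-subset $S\subset[\nu]$, place the equations on the variables in $S$, in increasing order. Let the entry $((q,\beta),(p,\alpha))$ of $M_S$ be the probability that the repeated game asks for the variables $(p,q)$ and would accept $(\alpha,\beta)$. The norm $\|M_S\|_F$ does not depend on $S$. Choose $\Lambda$ with
$$\Lambda^2\theta^h\ge2\|M_S\|_F^2+4.$$

**Part II.** If $\mathcal C\supseteq\mathcal C_0$, then
$$\underline J(M,0,0)\ge\Lambda^2(a^\top Mw)^2\quad\forall w\in D,\ a\in D'. \tag{6}$$
Indeed, the first input $u_0$ does not depend on $(w,a)$. The next state, and hence $u_1$, does not depend on $a$. The last entry of the state after two steps is $\Lambda a^\top(Mw+u_0^y)+u_1^z$, where superscripts denote blocks. Choosing first the sign of $w$ and then that of $a$ gives (6).

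Next we bound $\bar J(M_S,0,0)$, using the collision estimate for projection games from [20]. Let $\pi(q)$ be the distribution of the second player's question in the game on $S$. For $w\in D$, increase the numbers $|w_{p\alpha}|$ to probability distributions over $\alpha$. This gives a randomized strategy for the first player.

Let $r_{q\beta}$ be the probability that $\beta$ wins against this strategy, given $q$. At most one $\beta$ agrees with the first player's answer, so $\sum_\beta r_{q\beta}\le1$. The vector $y=M_Sw$ satisfies $|y_{q\beta}|\le\pi(q)r_{q\beta}$, and $y_q=0$ when $\pi(q)=0$. Therefore
$$\sum_{\pi(q)>0}\frac{\|y_q\|^2}{\pi(q)}\le\sum_{\pi(q)>0}\pi(q)\max_\beta r_{q\beta}\le\theta^h. \tag{7}$$

Let $\pi'$ be the average of $\pi$ and the uniform distribution. Define
$$\phi(y)=\|y\|^2+\Lambda^2\sum_q\frac{\|y_q\|^2}{\pi'(q)}.$$
By Cauchy–Schwarz, $\Lambda^2(a^\top y)^2\le\phi(y)-\|y\|^2$ for all $y$ and all $a\in D'$. Lemma 4 and (7) give a quadratic form $W$ with
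$$W(M)\ge\max_{w\in D}\phi(Mw),\qquad W(M_S)\le2(1+2\Lambda^2\theta^h).$$
The form $V(x)=2(\|M\|_F^2+W(M)+\phi(y)+z^2)$ then satisfies
$$V(A_{w,a}x)\le V(x)-2\|x\|^2.$$
It thus satisfies (1) with $F=0$ near $\mathcal C_0$. There are finitely many sets $S$, so Lemma 3 gives an open set of data on which (6) holds and
$$\bar J(M_S,0,0)\le9\Lambda^2\theta^h\quad\forall S. \tag{8}$$

**Part III.** Given a $\kappa$-accurate SDP of size $N$ for such data, let
$$K'=\{M:\exists\gamma\le\Lambda^2/4,\ ((M,0,0),\gamma)\in\mathcal K\}.$$
By (8) and the choice of $h$, every $M_S$ lies in $K'$. By (6), every function $\tfrac12-a^\top Mw$ with $w\in D$ and $a\in D'$ is nonnegative on $K'$.

For $\sigma\in\{0,1\}^\nu$, let $w_\sigma\in D$ and $a_\sigma\in D'$ be the indicator vectors of the answers prescribed by $\sigma$. Then
$$\tfrac12-a_\sigma^\top M_Sw_\sigma=f(\sigma_S).$$
Lemma 1 and (F3) yield $N+2\ge c_f(\nu/\log\nu)^{d/4}$. Since $d/4>8hb$, we get $N>T^b$ for all large $\nu$. ∎

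**Remark 2.** The bound that the SDP fails to approach is achieved by a linear gain and a quadratic function. The unbounded loss therefore comes from neither of the two restrictions named in [1, Remark 2]. Lifting them cannot remove it while the online problem stays a polynomial-size SDP in the sense of Definition 1.

### D. Lossless LMIs

In the variables $H=\gamma P^{-1}$ and $L=FH$ of [1], condition (1) becomes
$$\begin{bmatrix}H&(AH+BL)^\top&H&L^\top\\ AH+BL&H&0&0\\ H&0&\gamma I&0\\ L&0&0&\gamma I\end{bmatrix}\succ0\quad\forall(A,B)\in\mathcal C. \tag{9}$$
Let $\mathcal F$ be the convex set of solutions $(\gamma,H,L)$. The multiplier LMI of [1] describes a subset of $\mathcal F$, and a lossless LMI would describe all of it.

By compactness of $\mathcal C$, eliminating $\gamma$ leaves the set of certificates of quadratic stabilization,
$$\mathcal S=\{(H,L):H\succ0,\ (AH+BL)^\top H^{-1}(AH+BL)\prec H\ \ \forall(A,B)\in\mathcal C\}.$$

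**Theorem 3.**

1. If $n=1$, then $\mathcal F$ and $\mathcal S$ have LMIs of size at most $(m+3)\binom{2T}{m+1}$.
2. For each $n\ge2$, there are $m$ and $T$ such that, for every $N$, neither $\mathcal F$ nor $\mathcal S$ has an LMI of size $N$ on some nonempty open set of data.

*Proof.* For $n=1$, the set $\mathcal C$ is a polytope in $\mathbb R^{m+1}$ defined by $2T$ inequalities. It suffices to impose (9) at its vertices. Now let $n\ge2$. It is enough to treat $\mathcal S$.

**Part I.** We first make convex constraints generate monomials. For a vector $\xi$ and a square matrix $\Gamma$, consider
$$\operatorname{tr}\Gamma\le1,\qquad(\xi_i\pm\xi_j)^2\le\Gamma_{ii}+\Gamma_{jj}\pm2\Gamma_{ij}\quad\forall i,j. \tag{10}$$
These inequalities bound all entries of $\Gamma$.

If $\|\xi\|=1$, their only solution is $\Gamma=\xi\xi^\top$. The cases $i=j$ and the trace bound give $\Gamma_{ii}=\xi_i^2$, and the two signs then give $\Gamma_{ij}=\xi_i\xi_j$. In this case $\operatorname{vec}\Gamma$ is again a unit vector.

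Let $D\subset\mathbb R^k$ consist of all $w=(w_0,v,\Gamma^1,\Gamma^2,\Gamma^3)$, with $v\in\mathbb R^4$, such that
$$w_0=1,\qquad v_1^2+v_2^2\le1,\qquad v_3^2+v_4^2\le1,$$
and (10) holds for the three pairs
$$\big((w_0,v)/\sqrt3,\ \Gamma^1\big),\qquad(\operatorname{vec}\Gamma^1,\Gamma^2),\qquad(\operatorname{vec}\Gamma^2,\Gamma^3).$$
This set is compact and convex. Let $\mathbb T$ be the torus on which both disc constraints are tight. Each $v\in\mathbb T$ extends to a unique $w(v)\in D$. Its entries include nonzero multiples of all monomials in $v$ of degree at most 8.

**Part II.** Let $Y(v)$ be the $n\times n$ matrix whose only nonzero block is the leading block
$$\begin{bmatrix}v_1+v_3&v_4-v_2\\ v_2+v_4&v_1-v_3\end{bmatrix}.$$
This block represents the map $\zeta\mapsto(v_1+\mathrm iv_2)\zeta+(v_3+\mathrm iv_4)\bar\zeta$ on $\mathbb C$. Hence
$$\|Y(v)\|=\|(v_1,v_2)\|+\|(v_3,v_4)\|.$$
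For $Z\in\mathbb R^{4\times k}$, define
$$g(Z)=\max_{w\in D}\|Y(Zw)\|,\qquad K=\{Z\in[-1,1]^{4\times k}:g(Z)\le1\}.$$
Let $Z^0$ be the coordinate map $w\mapsto v/2$. It lies in the interior of the cube and has $g(Z^0)=1$. The maximizers are exactly the points $w(v)$ with $v\in\mathbb T$, so
$$g'(Z^0;Z)=\max_{v\in\mathbb T}v^\top Zw(v).$$

For a bivariate polynomial $f$ of degree at most 6, choose $Z_f$, linearly in $f$, such that $Z_fw(v)=-f(v_1,v_3)\,v$ on $\mathbb T$. Then
$$g'(Z^0;Z_f)=-2\min_{[-1,1]^2}f.$$
By (2) and (F2), $K$ is not a shadow.

**Part III.** Let $m=nk$ and $\mathcal C_0=\{(0,G_w):w\in D\}$, with $r=n$ in (3).

Each nonlinear inequality in (10) has the form $\alpha^2\le\beta$ with $\alpha,\beta$ linear in $w$. Replace it by
$$\alpha^2+\eta(\beta^2-\rho^2)\le\beta,\qquad \rho>\max_D|\beta|,\quad\eta>0.$$
This is an ellipse in $(\alpha,\beta)$. Because $n\ge2$, it can be written as $\|Cw-c\|\le1$ with $C\in\mathbb R^{n\times k}$. The new set contains $D$ and, by (P), approaches it as $\eta\to0$. The number of conditions does not depend on $\eta$.

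Lemma 3(a) therefore gives, for one fixed $T$ and any neighborhood $\mathcal U$ of $\mathcal C_0$, an open set of data with $\mathcal C_0\subseteq\mathcal C\subseteq\mathcal U$.

Let $L(Z)$ stack the blocks $Y(Ze_1),\dots,Y(Ze_k)$, so that $G_wL(Z)=Y(Zw)$. If $\mathcal S$ has an LMI of size $N$, then
$$K'=\{Z\in[-1,1]^{4\times k}:(I,L(Z))\in\mathcal S\}$$
has one of size $N+8k$. The condition $(I,L(Z))\in\mathcal S$ means $\max_{\mathcal C}\|A+BL(Z)\|<1$. Hence $K'\subseteq K$.

Take $\lambda$ from Lemma 2 for size $N+8k$. Since $L(Z)$ is bounded on the cube, a sufficiently small $\mathcal U$ gives $\lambda K\subseteq K'$. This contradicts Lemma 2. ∎

## IV. Example

In Section III, the data depend on the size to be excluded. For the sets $\mathcal F$ and $\mathcal S$, one short trajectory can exclude all sizes at once.

Let $n=5$, $m=1$ and $T=26$, starting at $x_0=0$.

- With zero input, the state runs through $0,e_i,e_i,-e_i,0$ for $i=1,\dots,5$.
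- The input $1$ then leads to the state $0$.
- Five inputs equal to $1/\sqrt2$ lead to $e_1/\sqrt2,\dots,e_5/\sqrt2$.

As in Lemma 3, the first 20 samples force $A=0$. Thus
$$\mathcal C=\{(0,B):\|B\|\le1,\ \|B-e_i\|\le\sqrt2\ \forall i\}.$$
One possible true system is $A_s=0$, $B_s=\frac13(1,\dots,1)^\top$.

**Proposition 1.** For these data, neither $\mathcal F$ nor $\mathcal S$ has an LMI of any size.

*Proof.* Here $\mathcal S=\{(H,L):H\succ0,\ g(H,L)<1\}$, where
$$g(H,L)=LH^{-1}L^\top\max_{(0,B)\in\mathcal C}B^\top H^{-1}B.$$
For a unit vector $B$, the condition $\|B-e_i\|\le\sqrt2$ means $B_i\ge0$. So $g(I,e_1^\top)=1$, and the maximizers are the nonnegative unit vectors. The derivative at this point in the direction $(S,E)$ is
$$2Ee_1-S_{11}+\max\{-B^\top SB:B\ge0,\ \|B\|=1\}.$$
For $E=\frac12S_{11}e_1^\top$, it is nonpositive exactly when $S$ is copositive. By (2) and (F1), $\mathcal S$ is not a shadow. Since $\mathcal S$ is a projection of $\mathcal F$, neither is $\mathcal F$. ∎

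## V. Conclusion

Under sample-wise Euclidean noise bounds, part of the conservatism of data-driven min-max MPC is due to the SDP form itself. An SDP that is affine in the state cannot be exact for all data if its size is bounded in terms of $n$, $m$ and $T$. With polynomial size, it cannot guarantee a constant factor. Lossless LMIs of bounded size already fail for two states, given enough inputs.

These are worst-case results on specially constructed data, and we have not optimized the dimensions. They do not cover online methods in which the state enters nonlinearly. The growth rate of the factor in Theorem 2 and the loss on typical long trajectories remain open.
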